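# The cost of reaching feasibility in adaptive direct search with a progressive barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An improving iteration of Adaptive Direct Search with a Progressive Barrier (ADS-PB) punctures the space around one unspecified improving point, and lowers the barrier threshold to the next violation in the cache. This work asks how long this mechanism takes to reach feasibility, and whether the choice of the point matters. As stated, the method can converge to an infeasible nonstationary point of a linear program. Tying the threshold to the chosen point restores stationarity and yields an $\varepsilon$-stationary point of the violation within $O(\varepsilon^{-2n})$ iterations. The main result is a matching lower bound. It holds with uniformly random orthogonal polls, for every barrier that never jumps over an eligible improving point. With high probability, such barriers also need $n^{\Omega(n)}$ iterations to reach a half-space two steps from the starting point, whereas moving to the least infeasible point takes $O(\sqrt n)$.

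**Keywords.** Derivative-free optimization; Progressive barrier; Worst-case complexity; Branching random walk.

**AMS subject classifications.** 90C56, 90C60, 60J80.

## 1 Introduction

A blackbox solver started at an infeasible point has no solution to report until it satisfies the constraints. This work studies the length of that first phase for problems of the form
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_j(x)\le 0,\ j\in J,$$
where $n\ge2$, $J$ is finite and all functions are real-valued. Infeasibility is measured by $h(x)=\sum_{j\in J}c_j(x)_+^2$, where $s_+=\max\{s,0\}$.

### 1.1 Motivation

The Progressive Barrier (PB) of Audet and Dennis [4] polls around the infeasible point with the best objective value below a threshold on $h$. Audet, Denorme, Diouane, Le Digabel and Tribes [3] combine it with Adaptive Direct Search (ADS) [2], which replaces the mesh by exclusion balls. In [2], every visited point carries a ball. In ADS-PB, at most one point per iteration receives one, and the threshold is updated without reference to that point. It is natural to ask how these two updates interact.

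The analyses in [2, 3, 4] are asymptotic, and no complexity bound for these methods appears to be known. Minimizing a smooth $h$ by itself is well understood. Direct search with sufficient decrease finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations [11]. He [7] recently obtained this rate in expectation for the (1+1) evolution strategy, which uses random steps and simple decrease. One might therefore expect random polling to make ADS-PB efficient too.

A PB based on sufficient decrease is described in [6]. Nonconvergence of other direct search methods is studied in [1, 8]. In [8] it results from polls that contain no descent direction. Here all poll sets are positive spanning, and the difficulty is that they produce too many improving points.

### 1.2 Contributions

1. ADS-PB can stall on a linear program in $\mathbb R^2$, so [3, Theorem 3.3] fails as stated (Proposition 2.2). A change in the threshold update restores its conclusion (Theorem 3.2).
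2. In fixed dimension, the corrected method has worst-case complexity $\Theta(\varepsilon^{-2n})$ (Theorems 3.3 and 4.3). The lower bound holds under random polling with probability arbitrarily close to one. It also applies to the original method, whichever improving points it selects.
3. On a linear program with one constraint, the corrected method takes $n^{\Theta(n)}$ or $O(\sqrt n)$ iterations, depending only on which improving point it selects. The original method takes at least $n^{\Omega(n)}$ (Theorem 4.4).

The lower bounds compare the poll centers with a branching random walk. They show that the poll centers must fill a volume before the threshold can fall.

### 1.3 Outline

Section 2 describes ADS-PB and gives two examples. Section 3 introduces the corrected update and proves the upper bound. Section 4 contains the lower bounds, and Section 5 discusses their scope.

## 2 The progressive barrier in a punctured space

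### 2.1 Incumbents, recorded points and the threshold

The starting point $x^0$ is infeasible. The frame size starts at $\Delta^0=1$, the exclusion radius is $\delta^k=\min\{\Delta^k,(\Delta^k)^2\}$ as in [2], and $\tau\in(0,1)$ is fixed.

At the start of iteration $k$, the cache $\mathcal C^k$ holds all visited points. A subset $\mathbb V^k$ of *recorded* points, with $\mathbb V^0=\{x^0\}$, defines the punctured space
$$\mathring{\mathbb R}^n_k=\{x:\|x-y\|\ge\delta^k\text{ for all }y\in\mathbb V^k\}.$$
The infeasible incumbent $x^k$ minimizes $f$ over the points of $\mathcal C^k$ with $0<h\le h^k_{\max}$, with ties broken by $h$. Initially $h^0_{\max}=+\infty$.

An infeasible point *dominates* another if it is no worse in both $f$ and $h$ and better in one of them. Feasible points are compared by $f$, and the first feasible point counts as dominating. A point $y$ is *improving* if $0<h(y)<h(x^k)$.

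An iteration begins with an optional search. The infeasible poll center $p^k$ is either $x^k$ or a search point that dominates $x^k$. The poll points are $p^k+\Delta^kv$, where $v$ ranges over a positive spanning set $\mathbb D^k$ of unit vectors. Those outside $\mathring{\mathbb R}^n_k$ are discarded. A feasible center, if there is one, is polled in the same way. There are three outcomes.

- If a dominating point is found in $\mathring{\mathbb R}^n_k$, the iteration is *dominating*. That point is recorded and $\Delta^{k+1}=\Delta^k/\tau$. Only in this case may the poll be skipped or interrupted.
- Otherwise, call an improving point *eligible* if it lies in $\mathcal C^{k+1}\cap\mathring{\mathbb R}^n_k$. If one exists, the iteration is *improving*. One eligible point is recorded and $\Delta^{k+1}=\Delta^k$.
- Otherwise the iteration is *shrinking* and $\Delta^{k+1}=\tau\Delta^k$. This covers the unsuccessful and reframing iterations of [3].

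The threshold follows the *rank rule*
$$h^{k+1}_{\max}=\begin{cases}\max\{h(y):y\in\mathcal C^{k+1}\text{ improving}\}&\text{if iteration $k$ is improving},\\ h(x^k)&\text{otherwise.}\end{cases}\tag{1}$$

In two places the prose and the displays of [3] differ, and the prose is followed here. First, improving iterations take precedence over reframing ones. This does not affect the negative results below, in which no reframing occurs. Second, (1) is the rule of [4]. Formula (6) of [3] produces the same runs in the negative results if it is initialized with $h^0_{\max}=h(x^0)$.

### 2.2 Opposed problems

Let $T\le+\infty$ be the index of the first iteration that evaluates a feasible point.

**Definition 1.** A problem is *opposed* if it has a single constraint $c(x)\le0$ and $f+c$ is constant.

On an opposed problem, no infeasible point dominates another. Every iteration $k<T$ is therefore improving or unsuccessful, and $\Delta^k$ does not increase. The center $p^k=x^k$ is a visited point with the largest violation not exceeding $h^k_{\max}$. The value $c(p^k)$ decreases at improving iterations and is unchanged at the others.

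The basic example is
$$\min\ \omega^\top x\quad\text{s.t.}\quad D-\omega^\top x\le0,\qquad \|\omega\|=1,\quad x^0=0.\tag{2}$$
Up to scaling, every solvable linear program with one inequality constraint and a nonconstant objective has this form. The number $\omega^\top x$ is called the *level* of $x$.

### 2.3 Two motivational examples

In the first example, the rank rule enumerates a lattice. Mesh Adaptive Direct Search (MADS) with the PB [4] and coordinate directions produces the same run.

**Proposition 2.1.** *In (2), let $D>1$ and let the entries of $\omega$ be positive and rationally independent. With rule (1), no search and $\mathbb D^k=\{\pm e_1,\dots,\pm e_n\}$,*
$$T\ge \frac{(\sqrt n\,(D-1))^n}{n!}.$$

*Proof.* Suppose that $k<T$, that $\Delta^k=1$, and that $p^0,\dots,p^k$ are the $k+1$ lowest points of $\mathbb N^n$. All visited points are integer, so a poll point is discarded only if it is itself recorded. If $\omega_i$ is the largest entry of $\omega$, then $p^k+e_i$ is higher than every point of $\mathcal C^k$. It is eligible, and the iteration is improving.

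All improving visited points lie in $\mathbb N^n$. They include the next lowest point of $\mathbb N^n$, which becomes $p^{k+1}$. By induction, every point of $\mathbb N^n$ of level less than $D-1$ is a center before iteration $T$.

The unit cubes based at these points cover $\{y\ge0:\omega^\top y<D-1\}$. This set has volume $(D-1)^n/(n!\prod_i\omega_i)$, and $\prod_i\omega_i\le n^{-n/2}$. ∎

For $n=10$, travelling $D=11$ steps thus takes more than $2.7\times10^8$ iterations. In the second example, a recorded point blocks the incumbent forever.

**Proposition 2.2.** *Consider (2) with $n=2$, $\omega=e_1$ and $D=2$. There is a run with rule (1), $\tau=1/2$ and no search that visits a bounded set and has $T=+\infty$. Its centers converge to $e_1$, and all its unsuccessful iterations poll a fixed direction $v$ with $\nabla h(e_1)^\top v=-1$.*

*Proof.* Let $u=(1/2,\sqrt3/2)$, $v=(1/2,-\sqrt3/2)$ and $w=(-7/25,24/25)$. Take the positive spanning sets $\mathbb D^0=\{\pm e_1,\pm u\}$ and $\mathbb D^k=\{v,w,-u\}$ for $k\ge1$. Put $q_j=e_1-2^{-j}v$, so that $q_0=u$.

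Iteration $0$ finds the improving points $u$ and $e_1$. Record the less infeasible one, $e_1$. Rule (1) makes $u$ the incumbent.

Suppose that iteration $2j+1$ starts with center $q_j$, frame size $2^{-j}$ and recorded points $0,e_1,q_1,\dots,q_j$, and that $e_1$ is the only improving visited point. This holds for $j=0$. Only the direction $v$ raises the level, and its poll point $e_1$ is discarded. Being recorded, $e_1$ is not eligible, so the iteration is unsuccessful.

The next iteration polls $q_{j+1}$, which is at distance at least $2^{-j-1}$ from all recorded points. It is the only eligible point, so it is recorded, and by (1) it becomes the incumbent. This completes the induction. Finally, $\nabla h(e_1)=-2e_1$. ∎

Theorem 3.3 of [3] asserts that the Clarke derivative $h^\circ(e_1;v)$ is nonnegative here. Its proof takes a point that excludes a poll point to be at least as infeasible as the center, which is false for $e_1$.

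With a search step, the failure needs no special directions. On the same problem, evaluate the finite-difference points $x^k\pm2^{-k-1}e_i$ at iteration $k$. By (1), the level of the incumbent rises by at most $2^{-k-1}$, so it stays below $1$. Hence $T=+\infty$ for all poll directions and all choices of recorded points.

## 3 A synchronized barrier

### 3.1 The threshold update

The stall is removed by making the threshold follow the recorded point.

**Definition 2.** *Synchronized* ADS-PB replaces (1) by
$$h^{k+1}_{\max}=\begin{cases}h(t)&\text{if iteration $k$ records an infeasible point }t,\\ h(x^k)&\text{otherwise.}\end{cases}\tag{3}$$
It is *cautious* if improving iterations record an eligible point of largest violation, and *greedy* if they record one of least violation.

**Lemma 3.1.** *Let $k$ be a shrinking iteration of synchronized ADS-PB and let $v\in\mathbb D^k$. There is a visited point $y$ with $\|y-p^k-\Delta^kv\|<\delta^k$ such that $h(y)=0$ or $h(y)\ge h(p^k)$.*

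*Proof.* An infeasible point $t$ recorded at iteration $j$ satisfies $h(t)\le h(x^j)$. By (3), the sequence $h(x^j)$ is nonincreasing, and every infeasible $y\in\mathbb V^k$ satisfies $h(y)\ge h(x^k)\ge h(p^k)$. If the poll point is discarded, take for $y$ a recorded point that excludes it. Otherwise the poll point is evaluated and is not improving, so it can serve as $y$. ∎

### 3.2 Convergence analysis

With Lemma 3.1, the argument of [3] goes through.

**Theorem 3.2.** *Suppose that synchronized ADS-PB visits a bounded set. Then $\Delta^k\to0$. If $p^k\to\hat x$ and $\mathbb D^k\ni v^k\to\hat v$ along a subsequence of shrinking iterations, and $h$ is Lipschitz near $\hat x$, then $h^\circ(\hat x;\hat v)\ge0$.*

*Proof.* For $\eta\in(0,1)$, the points recorded while $\Delta^k\ge\eta$ are at least $\eta^2$ apart, so there are finitely many of them. Eventually every iteration with $\Delta^k\ge\eta$ is shrinking. Thus $\limsup\Delta^k\le\eta/\tau$, and $\Delta^k\to0$.

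If $h(\hat x)=0$, then $\hat x$ minimizes $h$. Otherwise the points $y^k$ of Lemma 3.1 are eventually infeasible. With $\lambda$ a local Lipschitz constant,
$$h(p^k+\Delta^k\hat v)-h(p^k)\ge h(p^k+\Delta^k\hat v)-h(y^k)\ge-\lambda\left(\Delta^k\|v^k-\hat v\|+\delta^k\right).$$
Divide by $\Delta^k$ and pass to the limit. ∎

The complexity bound uses the following assumption.

**Assumption 1.** The set $\{x:h(x)\le h(x^0)\}$ lies in a ball of radius $R$, and $\nabla h$ is $L$-Lipschitz on the concentric ball of radius $R+1$. For some $\kappa\in(0,1]$, every unit vector $w$ and every $k$ satisfy $\max_{v\in\mathbb D^k}w^\top v\ge\kappa$.

Let $T_\varepsilon$ be the first iteration at the end of which the cache contains a point with $\|\nabla h\|\le\varepsilon$. Feasible points have $\nabla h=0$, so $T_\varepsilon\le T$.

**Theorem 3.3.** *Let Assumption 1 hold and put $\Delta_\varepsilon=\tau\kappa\min\{1/2,\varepsilon/(3L)\}$. With any search, synchronized ADS-PB satisfies*
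$$T_\varepsilon\le2\left(1+\frac{2R}{\Delta_\varepsilon^2}\right)^n+\frac{\log\Delta_\varepsilon}{\log\tau}=O(\varepsilon^{-2n}).$$

*Proof.* Let $k<T_\varepsilon$ be shrinking with $\Delta=\Delta^k\le\kappa/2$, so that $\delta^k\le\kappa\Delta/2$. Apply Lemma 3.1 to a direction with $-\nabla h(p^k)^\top v\ge\kappa\|\nabla h(p^k)\|$. The point $y$ is infeasible, and hence
$$0\le h(y)-h(p^k)\le-\frac{\kappa\Delta}{2}\|\nabla h(p^k)\|+\frac L2\left(\frac{3\Delta}2\right)^2.$$
This gives $\varepsilon<3L\Delta/\kappa$. Consequently $\Delta^k\ge\Delta_\varepsilon$ for all $k\le T_\varepsilon$.

The points recorded before $T_\varepsilon$ lie in the ball of radius $R$ and are at least $\Delta_\varepsilon^2$ apart. There are at most $(1+2R/\Delta_\varepsilon^2)^n$ of them. The number of shrinking iterations exceeds the number of dominating ones by at most $\log\Delta_\varepsilon/\log\tau$. ∎

## 4 Lower bounds under random polling

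The last proof allows the recorded points to pack a whole ball. This section shows that, up to a constant factor, random polls do produce that many points.

### 4.1 Patient barriers

*Random polling* means that there is no search and that $\mathbb D^k$ consists of the columns of a Haar-distributed orthogonal matrix and their negatives, drawn independently of the past. Such directions were proposed for MADS in [10]. They satisfy Assumption 1 with $\kappa=1/\sqrt n$.

**Definition 3.** An instance is *patient* if $h^{k+1}_{\max}=h(x^k)$ after shrinking iterations and, after improving iterations,
$$h(y)\le h^{k+1}_{\max}<h(x^k)\quad\text{for every improving }y\in\mathcal C^{k+1}\cap(\mathring{\mathbb R}^n_k\cup\mathbb V^k).$$

Rule (1) is patient whichever points are recorded. The cautious synchronized method is patient because its set $\mathbb V^k$ contains no improving point.

**Lemma 4.1.** *Consider a patient instance on an opposed problem, and let $k<k'\le T$. Let $y\in\mathcal C^{k+1}$ satisfy $c(p^{k'})\le c(y)<c(p^k)$, and suppose that no other point of $\mathcal C^{k'}$ has the value $c(y)$. If $y\in\mathring{\mathbb R}^n_j\cup\mathbb V^j$ for $k\le j<k'$, then $y$ is one of $p^{k+1},\dots,p^{k'}$.*

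*Proof.* Choose $j\in[k,k')$ with $c(p^{j+1})\le c(y)<c(p^j)$. Iteration $j$ is improving, and patience gives $c(p^{j+1})\ge c(y)$. Thus $p^{j+1}=y$. ∎

The lower bounds below count distinct centers, so they also bound the number of evaluations.

### 4.2 The poll centers fill a volume

Fix $n$ and put $\alpha=1/(2\sqrt n)$. Closed balls are written $B(x,r)$, and $C$ denotes constants that depend only on $n$.

**Theorem 4.2.** *There are $\beta,\Delta_*>0$, depending only on $n$, with the following property. Consider a patient instance with random polling on an opposed problem. Condition on the history at the start of an iteration $k_0\le T$, which may be a stopping time. Suppose that $\Delta=\Delta^{k_0}\le\Delta_*$, put $\delta=\Delta^2$, and let $B=B(p^{k_0},r)$ with $\sqrt\Delta\le r\le1$. Assume that:*

- *on $B$, the function $c$ is positive and $C^1$, $\nabla c\neq0$, and $\big\|\nabla c/\|\nabla c\|+\omega\big\|\le\alpha/4$ for a fixed unit vector $\omega$;*
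- *almost surely, among the points visited before iteration $T$, none in $B$ shares its value of $c$ with another.*

*Say that the run* crosses *$B$ if, for some $k_1$, iterations $k_0,\dots,k_1-1$ are improving and $c(p^{k_1})<\min_Bc$, and take the least such $k_1$. Then*
$$\Pr\left(\text{the run crosses $B$ and }k_1-k_0<\beta\,(r/\delta)^n\right)\le\Delta^\beta .$$

The proof compares the centers with a branching random walk, block by block, in the spirit of [5]. The exclusions depend on the whole past. They are controlled through the $L^2$ smoothing of spherical averages, a classical tool in harmonic analysis [9].

*Proof.* Throughout, $\Delta$ is small in terms of $n$. Call a poll direction *forward* if $\omega^\top v\ge\alpha$. The number $\xi$ of forward directions in a poll satisfies $1\le\xi\le n$, and $\xi=n$ with positive probability.

The *stage* consists of the iterations $k\ge k_0$ such that $k_0,\dots,k-1$ are improving and $c(p^k)\ge\min_Bc$. Membership is known at the start of iteration $k$. If the run crosses $B$, the stage is $[k_0,k_1)$.

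**Step 1: a center follows each forward poll point.** Suppose that the run crosses $B$. Let $k$ be in the stage with $B(p^k,2\Delta)\subset B$, and let $t=p^k+\Delta v$ with $v$ forward. Then a later center of the stage is at distance less than $\delta$ from $t$.

To see this, note that $\delta<3\alpha\Delta/4$. The gradient condition therefore gives $c(p^{k_1})<c(y)<c(p^k)$ whenever $\|y-t\|<\delta$. If $t\in\mathring{\mathbb R}^n_j$ for all $j\in[k,k_1)$, apply Lemma 4.1 to $t$. Otherwise some $y$ with $\|y-t\|<\delta$ is recorded at an iteration $i<k_1$. Apply the lemma to $y$, starting from iteration $\max\{i,k\}$.

**Step 2: embedding a forest.** In a *free tree*, each node has an independent random poll set and one child for each forward direction. Let $Z_u$ be the sum of the directions along the branch leading to node $u$.

Fix a number $M$ and a depth $g$ with $g\Delta\le r/8$. Suppose that up to $M$ iterations of the stage are assigned to *roots*, each at its start. Their centers must be at least $\delta$ apart, and lie in a subset of $B(p^{k_0},3r/4)$ of diameter at most $\alpha\Delta/4$.

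Further iterations are assigned to nodes as follows. If iteration $k$ is assigned to a node of depth less than $g$, each forward direction $v$ creates a child with *target* $p^k+\Delta v$. The child is *lost* if its target is at distance less than $4\delta$ from a target created at an earlier iteration. Otherwise it is assigned the first later iteration of the stage whose center is at distance less than $\delta$ from its target.

Targets of siblings are $\sqrt2\Delta$ apart. The centers assigned to nonroot nodes are thus more than $2\delta$ apart. Each of them lies at least $\alpha\Delta/2$ beyond its root in the direction $\omega$, and hence at least $\alpha\Delta/4\ge\delta$ from every root. In particular, no iteration is assigned twice.

Every assignment is made before the corresponding directions are drawn. One may therefore generate the run by drawing $M$ independent free trees in advance, and using the poll set of each node at its assigned iteration.

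If the run crosses $B$, Step 1 shows that a node $u$ is assigned whenever its root is assigned and its branch has no lost node. Its center is within $g\delta$ of the center of its root plus $\Delta Z_u$.

**Step 3: cells and constants.** Let $\nu(E)$ be the expected number of forward directions in $E$. This is a multiple of surface measure on a cap, of total mass $m=\mathbb E\xi>1$. The expected number of nodes of depth $g$ with $Z_u\in E$ is the convolution power $\nu^{*g}(E)$.

The map $(v,v')\mapsto v+v'$ is a submersion at a pair of distinct interior points of the cap. Hence $\nu*\nu$ dominates a positive multiple of Lebesgue measure on a ball of some radius $2\rho\le1$. Also, $\nu^{*(g-2)}$ gives mass at least $m^g/(Cg^n)$ to some ball of radius $\rho$. It follows that $\nu^{*g}$ dominates $m^g/(Cg^n)$ times Lebesgue measure on a ball $B(b,\rho)$. Here $b$ depends on $g$, but $\rho$ and $C$ do not.

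Partition $\mathbb R^n$ into cubic *cells* of diameter $\Delta\min\{\alpha/4,\rho/16\}$. Let $A=A(n)\ge1$ bound the number of cell midpoints in a ball of radius $\rho\Delta/4$. Fix $g=g(n)$ so large that
$$\nu^{*g}(B(\zeta,\rho/16))\ge4A\qquad\text{for all }\zeta\in B(b,\rho/2).\tag{4}$$

For a cell $Q$, scan the centers of the stage that lie in $Q$ in chronological order. Keep a center if it is at least $\delta$ from those already kept, and let $N(Q)$ be the number kept. If $Q$ contains $s$ centers of the stage that are pairwise at least $2\delta$ apart, then $N(Q)\ge s$.

**Step 4: doubling.** There is $\mu=\mu(n)>0$ with the following property. Let $Q\subset B(p^{k_0},3r/4)$ be a cell with midpoint $z$, and let $M\le M_*:=\lfloor\mu\Delta^{-n}\rfloor$. The next statement fails with probability at most $C\exp(-M/C)$.

> **(D)** If the run crosses $B$ and $N(Q)\ge M$, then for every $w\in B(b,\rho/2)$ there is a cell $Q'$ with $N(Q')\ge2M$ whose midpoint is within $\rho\Delta/4$ of $z+\Delta w$.

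To prove this, build the forest of depth $g$ whose roots are the first $M$ centers kept in $Q$. It has at most $2n^gM$ nodes. Let $\sigma$ be the uniform probability measure on the unit sphere, and put $\gamma=1/(16n^{2g+1})$.

Call an assigned node with center $p$ *shadowed* if the set of $v$ for which $p+\Delta v$ is at distance less than $4\delta$ from an earlier target has $\sigma$-measure greater than $\gamma$. This is known at the start of its iteration. An unshadowed node loses a child with conditional probability at most $2n\gamma$. By Azuma's inequality, at most $M/(2n^g)$ unshadowed nodes lose a child, except with probability $\exp(-M/C)$.

The number $S$ of shadowed nodes is bounded deterministically. Divide all lengths by $\Delta$, so that the exclusion radius becomes $\Delta$. Let $E$ be the union of the balls of radius $5\Delta$ around all targets. Its volume satisfies $|E|\le CM\Delta^n$.

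The balls of radius $\Delta/2$ around shadowed centers have disjoint interiors, and $\sigma*\mathbf 1_E>\gamma$ on each of them. For any $\Lambda>0$, Plancherel's identity, split at frequency $\Lambda$, gives
$$\frac{S\gamma^2\Delta^n}{C}\le\|\sigma*\mathbf 1_E\|_2^2\le C\Lambda^n|E|^2+|E|\sup_{\|y\|\ge\Lambda}|\hat\sigma(y)|^2 .$$
Therefore
$$S\le C\gamma^{-2}M\Big(\Lambda^n\mu+\sup_{\|y\|\ge\Lambda}|\hat\sigma(y)|^2\Big).$$
Since $n\ge2$, the Fourier transform $\hat\sigma$ vanishes at infinity. Choosing $\Lambda$ large and then $\mu$ small gives $S\le M/(2n^g)$.

Outside the exceptional event, at most $M/n^g$ nodes lose a child. Under the hypotheses of (D), at most $M$ nodes of depth $g$ in the free trees are then unassigned.

Fix a finite $\rho/16$-net of $B(b,\rho/2)$. By (4) and Hoeffding's inequality, except with probability $C\exp(-M/C)$, every net point $\zeta$ has at least $3AM$ nodes of depth $g$ with $Z_u\in B(\zeta,\rho/16)$. At least $2AM$ of them are assigned.

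Given $w$, take $\zeta$ within $\rho/16$ of it. The offset of a root from $z$, the error $g\delta$, and the offset of a center from its cell midpoint are each at most $\rho\Delta/32$. These $2AM$ centers therefore lie in cells whose midpoints are within $7\rho\Delta/32$ of $z+\Delta w$. One such cell contains at least $2M$ of them, which proves (D).

**Step 5: seeding.** Build a forest with the single root $k_0$ and depth $g_0=\lfloor\log(1/\Delta)/(4\log n)\rfloor$. It has at most $2\Delta^{-1/4}$ nodes. A poll hits a given ball of radius $4\delta$ with probability at most $C(\delta/\Delta)^{n-1}\le C\Delta$. The probability that any node is lost is thus at most $C\Delta^{1/2}$.

Let $W_i$ be the number of nodes of depth $i$ in the free tree, and let $\theta=\mathbb E[1/\xi]<1$. Convexity gives $\mathbb E[1/W_{i+1}\mid W_i]\le\theta/W_i$. Hence $W_{g_0}\ge\theta^{-g_0/2}$ with probability at least $1-\theta^{g_0/2}$.

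The assigned centers lie within $2g_0\Delta$ of $p^{k_0}$, so they occupy at most $Cg_0^n$ cells. Consequently, for some $\beta_1=\beta_1(n)\in(0,1)$ and except with probability $\Delta^{\beta_1}$, crossing $B$ implies that one of these cells $Q_0$ has $N(Q_0)\ge\Delta^{-\beta_1}$.

**Step 6: conclusion.** By a union bound, (D) holds for all cells in $B(p^{k_0},3r/4)$ and all $M\in[\Delta^{-\beta_1},M_*]$, except with probability $C\Delta^{-2n}\exp(-\Delta^{-\beta_1}/C)$. Assume this, the conclusion of Step 5, and that the run crosses $B$.

Let $z_0$ be the midpoint of $Q_0$, and put $I=\lfloor r/(2\Delta(\|b\|+\rho))\rfloor$. For each $w\in B(b,\rho/4)$ there are cells $Q_i$ with midpoints $z_i$, $0\le i\le I$, such that
$$\|z_i-z_0-i\Delta w\|\le\rho\Delta/4,\qquad N(Q_i)\ge\min\{2^iN(Q_0),M_*\}.$$
Indeed, such a cell lies in $B(p^{k_0},3r/4)$. The next one is obtained from (D) with $M=\min\{N(Q_i),M_*\}$ and the vector $(z_0+(i+1)\Delta w-z_i)/\Delta\in B(b,\rho/2)$.

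Since $I\ge\Delta^{-1/2}/C$, the last cell has $N(Q_I)\ge M_*$. As $w$ varies, the balls of radius $\rho\Delta/4$ around the midpoints of these last cells cover $B(z_0+I\Delta b,I\rho\Delta/4)$. There are thus at least $I^n$ such cells, and
$$k_1-k_0\ge I^nM_*\ge(r/\delta)^n/C .$$
Taking $\beta$ small enough completes the proof. ∎

### 4.3 Dependence on the accuracy

The next problem starts in a narrow valley, which reduces the frame size to the order of $\varepsilon$. Improving iterations never enlarge it again. For $0<\varepsilon\le1$, let
$$c(x)=1+\varepsilon\|x\|^2+(\|x\|^2-16)_+^2\sum_{i=2}^nx_i^2-2(1-\|x\|^2)_+^2,\qquad f=-c,\qquad x^0=6e_1.\tag{5}$$
The origin is strictly feasible, and $\{h\le h(x^0)\}\subset B(0,6)$. With random polling, Assumption 1 holds with constants independent of $\varepsilon$.

**Theorem 4.3.** *Fix $n\ge2$, $\tau\in(0,1)$ and $\eta\in(0,1)$. There is $\beta'>0$ such that, for all sufficiently small $\varepsilon$, every patient instance with random polling on (5) satisfies*
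$$\Pr\left(T_\varepsilon\ge\beta'\varepsilon^{-2n}\right)\ge1-\eta.$$
*In particular, the cautious synchronized method attains the bound of Theorem 3.3 up to a constant factor.*

*Proof.* For $\|x\|\ge1$, one has $c\ge1$, and the radial derivative of $c$ is at least $2\varepsilon$. Hence $\|\nabla h\|\ge4\varepsilon$ outside the open unit ball.

For $\Delta\le1$ and a unit vector $v$,
$$c(x^0+\Delta v)-c(x^0)\ge-12\varepsilon\Delta+81\Delta^2(1-v_1^2).$$
A poll around $x^0$ therefore finds a value at most $c(x^0)$ with probability at most $C\sqrt{\varepsilon/\Delta}$.

Let $j_0$ be the least integer with $\tau^{j_0}\le H\varepsilon$. Summing a geometric series shows that, for $H=H(n,\tau,\eta)$ large, the first $j_0$ polls find only larger values with probability at least $1-\eta/2$. Work on this event, with $H\varepsilon\le1/4$. Then $\Delta^k\le1/4$ for $j_0\le k\le T$, and up to iteration $T$ every center other than $x^0$ is within $1/4$ of an earlier center.

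Let $k^*$ be the first iteration with $\|p^k\|\le7/2$, and let $k'$ be the first with $\|p^k\|<2$. If $T_\varepsilon$ is finite, then $k^*<k'\le T_\varepsilon$ and $\|p^{k^*}\|>3$. On $B(0,4)$ the function $c$ is a strictly increasing function of the norm, and it is larger outside this ball. From $k^*$ to $k'$, the norm of the center thus decreases at improving iterations and is unchanged at the others.

For $j\ge j_0$, let $s_j$ be the first iteration in $[k^*,k')$ with frame size $\tau^j$, if there is one. This is a stopping time. Put
$$r_j=\bar r\,\tau^{(j-j_0)/2},\qquad\bar r=\alpha(1-\sqrt\tau)/4,\qquad B_j=B(p^{s_j},r_j).$$
For small $\varepsilon$, the hypotheses of Theorem 4.2 hold for every $B_j$:

- One has $\tau^j\le\Delta_*$ and $\tau^{j/2}\le r_j\le\alpha/4$.
- On $B_j$, $\nabla c(x)=2\varepsilon x$. With $\omega=-p^{s_j}/\|p^{s_j}\|$, this gives $\|x/\|x\|+\omega\|\le2r_j/\|p^{s_j}\|\le\alpha/4$.
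- The polls are Haar-distributed around nonzero centers, so distinct visited points almost surely have distinct norms.

The exceptional probabilities sum to at most $\sum_{j\ge j_0}\tau^{\beta j}$, which is less than $\eta/2$ for small $\varepsilon$.

Between $k^*$ and $k'$ the norm falls by more than $1>\sum_jr_j$. For some $j$ it therefore falls by more than $r_j$ at frame size $\tau^j$. The iterations at that size are consecutive, and all except possibly the last are improving. Thus the run crosses $B_j$ by iteration $k'$, and
$$T_\varepsilon\ge\beta\,(r_j\tau^{-2j})^n\ge\beta\,\bar r^{\,n}(H\varepsilon)^{-2n}.\qquad∎$$

### 4.4 Dependence on the dimension

Theorem 4.2 requires a small frame size. In high dimension the delay already occurs at $\delta=\Delta=1$, with the feasible region two steps away.

**Theorem 4.4.** *Consider (2) with $D=2$, random polling and fixed $\tau$. Each of the following holds with probability tending to one as $n\to\infty$.*

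1. *A patient instance has $T\ge(n/300)^{n/2}$.*
2. *The cautious synchronized method has $T\le n^{5n}$.*
3. *The greedy synchronized method has $T\le2\sqrt n$.*

The proof uses the standard estimates, for $V$ uniform on the unit sphere of $\mathbb R^d$ and $s\ge0$,
$$\mathbb E\exp(y^\top V)\le\exp\left(\frac{\|y\|^2}{2d}\right),\qquad\Pr(V_1\ge s)\le\exp(-ds^2/2),\tag{6}$$
and the following consequence.

**Lemma 4.5.** *Let $V_1,\dots,V_m$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $1/2\le r_i^2\le1$. For every $y\in\mathbb R^d$,*
$$\Pr\Big(\Big\|y+\sum_ir_iV_i\Big\|<1\Big)\le(26/m)^{d/2}.$$

*Proof.* Put $\mu_1=1/2$, $t_i=\mu_ir_i^2$ and $\mu_{i+1}=\mu_i(1-t_i)$. By (6), for every $z$,
$$\mathbb E\exp\left(-\tfrac d2\mu_i\|z+r_iV_i\|^2\right)\le\exp\left(-\tfrac d2\left(t_i+\mu_{i+1}\|z\|^2\right)\right).$$
Integrating $V_1,\dots,V_m$ in turn and using Markov's inequality bounds the probability by $\exp(\frac d2(\frac12-\sum_it_i))$.

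Since $1/\mu_{i+1}\ge1/\mu_i+1/2$, one has $t_i\le\mu_i\le2/(i+3)$. Using $-\log(1-t)\le t+t^2$ on $[0,1/2]$,
$$\sum_it_i\ge\log\frac{\mu_1}{\mu_{m+1}}-\sum_it_i^2\ge\log\frac m4-\frac43 .$$
The result follows from $4\exp(11/6)<26$. ∎

*Proof of Theorem 4.4.* Steps 1 to 3 prove the first statement. Throughout, $n$ is large. Almost surely, distinct visited points have distinct levels.

**Step 1: the tree without exclusions.** Give each node of the infinite $n$-ary tree an independent Haar basis, with signs chosen so that its vectors $q$ have positive *increments* $\omega^\top q$. Place the root at $0$. Place the children of a node at its position plus its basis vectors. Nodes are identified with their positions.

Each increment has density at most $\sqrt n$. Thus
$$\mathbb E\,\#\{\text{nodes of depth $g$ and level at most }s\}\le\frac{(n^{3/2}s)^g}{g!}.\tag{7}$$
The sum over $g$ is finite, so the nodes can be listed as $u_1,u_2,\dots$ by increasing level. Let $\mathcal N_m$ consist of $u_1,\dots,u_m$ and their children, so that $|\mathcal N_m|=nm+1$.

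Let $K$ be the power of two with $2\le K/(n/300)^{n/2}<4$. Let $\mathcal G$ be the event that $u_1,\dots,u_K$ have level at most $1/10$ and depth less than $n^2$. The aim of this step is to show that $\Pr(\mathcal G)\to1$.

The increments at a node are distributed as $|G_i|/\|G\|$ for a standard Gaussian vector $G$, and these ratios are independent of $\|G\|$. One has $\Pr(|G_i|>t)\le\exp(-t\sqrt{2/\pi})$ and $\mathbb E\|G\|\ge\sqrt{2n/\pi}$. The least increment in a fixed set of at least $n/3$ indices therefore has mean at most $5n^{-3/2}$.

Split the indices into two such sets, and keep the lowest child from each. This gives a binary subtree with $2K$ nodes at depth $g=\log_2(2K)=O(n\log n)$. Each of them has expected level at most $5gn^{-3/2}$. By Markov's inequality, at least $K$ of them have level at most $1/10$, except with probability $100gn^{-3/2}\to0$. The depth condition follows from (7).

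**Step 2: collisions are rare.** Condition on all increments and assume $\mathcal G$. This fixes the sets $\mathcal N_m$ as subtrees. The bases remain independent, and each is invariant in law under the orthogonal maps that fix $\omega$. Put $d=n-1$.

Call a node of $\mathcal N_K$ *flat* if it is the root or its last increment is at most $1/10$. The nodes $u_1,\dots,u_K$ are flat. Each of them has at least $n-100$ flat children, because its squared increments sum to one.

Let $u$ be flat and let $u'\in\mathcal N_K$ be at tree distance $j\ge1$ from it. Then
$$\Pr(\|u-u'\|<1)\le j\exp(-0.08d),\qquad\Pr(\|u-u'\|<1)\le(52/j)^{d/2}\ \text{ if }j\ge6.\tag{8}$$

To prove (8), write $u-u'$ as a signed sum of the edges of the connecting path. If two edges leave the last common ancestor, combine them. The summands are independent and have norm $1$ or $\sqrt2$. Their components in $\omega^\perp$ are uniform on spheres. Their components along $\omega$ have absolute value at most $1/10$, except possibly for the summand that contains the edge at $u'$.

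Start from that summand and add the others one at a time. If $\|Y\|\ge1$, $\|Z\|\ge1$ and $\|Y+Z\|<1$, then $Y^\top Z<-\frac12\|Y\|\|Z\|$. When $|\omega^\top Z|\le1/10$, the components in $\omega^\perp$ must have inner product less than $-0.4\|Y\|\|Z\|$. By (6), this has probability at most $\exp(-0.08d)$ at each addition, which gives the first bound. For the second, at least $j-3\ge j/2$ summands are single edges with increment at most $1/10$. Condition on the other summands and apply Lemma 4.5 in $\omega^\perp$.

Call $u$ *crowded* if another node of $\mathcal N_K$ is at distance less than $1$ from it. At most $(n+1)^j$ nodes are at tree distance $j$ from $u$. Summing (8) separately over $j\le\sqrt n$, $\sqrt n<j\le n/5$ and $j>n/5$ shows that a flat node is crowded with probability at most
$$n(n+1)^{\sqrt n}\exp(-0.08d)+n(n+1)^{n/5}\left(\frac{52}{\sqrt n}\right)^{d/2}+(nK+1)\left(\frac{260}n\right)^{d/2}\le\exp(-n/20).$$

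A flat node is *clean* if neither it nor any of its ancestors is crowded. The expected number of flat nodes of $\mathcal N_m$ that are not clean is at most $(nm+1)(n^2+1)\exp(-n/20)$. Apply Markov's inequality to the $O(n\log n)$ powers of two $m\le K$. With probability tending to one, this number is less than $m/2$ for each of them. It is then less than $m$ for every $m\le K$. Assume this from now on.

**Step 3: the algorithm enumerates the clean nodes.** Until its first nonimproving iteration, let the algorithm use the basis of a node when it polls around that node. During this period $\delta^k=\Delta^k=1$, and every improving visited point is a child of a center. The centers are distinct nodes, each selected before its basis is used, so the run has the correct law.

Suppose that iterations $0,\dots,k-1$ are improving and that $p^k=u_m$ with $m\le K$. Then $k+1\le m$ and $\mathbb V^k\subset\mathcal N_m$. The poll points have level at most $11/10$, so $k<T$.

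A clean node belongs to $\mathring{\mathbb R}^n_j\cup\mathbb V^j$ for all $j\le k$. By Lemma 4.1 and induction on depth, every clean node among $u_1,\dots,u_m$ has been a center. Hence every clean node of $\mathcal N_m$ belongs to $\mathcal C^{k+1}$.

From the flat nodes of $\mathcal N_m$, remove those that are not clean, those among $u_1,\dots,u_m$, and those in $\mathbb V^k$. At least $(n-103)m>0$ nodes remain, and they are eligible. Iteration $k$ is therefore improving.

This continues until the center is higher than $u_K$. By then, again by Lemma 4.1, every clean node among $u_1,\dots,u_K$ has been a center. Thus $T\ge K/2$, which proves the first statement.

**Step 4: the cautious method.** Some poll direction has increment at least $1/\sqrt n$. By Lemma 3.1, a shrinking iteration $k<T$ must have $\Delta^k>1/\sqrt n$. Before iteration $T$, the frame size is thus at least $\tau/\sqrt n$ and takes at most $n$ values.

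Give each node one independent basis for each of these values, so that it has at most $n^2$ children. Along the branch of an infeasible node, the increments of the unit directions sum to at most $2\sqrt n/\tau$. As in (7), the expected number of such nodes at depth $g=\lceil12n^3/\tau\rceil$ is at most $(2n^3/\tau)^g/g!\le2^{-g}$.

With probability tending to one, all points recorded before iteration $T$ therefore lie in $B(0,g)$. They are at least $\tau^2/n$ apart, so $T\le(1+2gn/\tau^2)^n+n\le n^{5n}$.

**Step 5: the greedy method.** As long as no poll point has been discarded, each iteration before $T$ is improving. It raises the level by at least $1/\sqrt n$, and the recorded point becomes the center. The centers are at least $1$ apart, so an earlier center excludes a given poll point with probability at most $\exp(-n/8)$, by (6). The probability of any exclusion during the first $\lceil2\sqrt n\rceil$ iterations is $O(n^2\exp(-n/8))$. In its absence, $T\le2\sqrt n$. ∎

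## 5 Discussion

Two properties of the threshold govern the approach to feasibility. Synchronizing it with the recorded points guarantees stationarity and a finite complexity bound. Patience can make that bound attained: a poll may create $n$ improving points while the iteration advances past only one. On (5), the resulting backlog forces $\Omega(\varepsilon^{-2n})$ iterations, although minimizing $h$ alone takes $O(\varepsilon^{-2})$ [11].

The lower bounds are worst-case statements for the poll step. They rely on problems in which $f$ and $h$ are exactly opposed, so that no dominating iteration enlarges the frame. A model-based search can solve (2) quickly, and the results do not contradict the experiments in [3]. They concern the algorithm as described there, and no claim is made about its implementation. The constants are not optimized, and Theorem 4.4 is asymptotic in $n$.

Two questions remain open. The first is whether the greedy synchronized method with random polling has a bound under Assumption 1 whose exponent is independent of $n$. The second is how many improving points a barrier must skip to avoid the backlog, while still letting the objective guide the infeasible incumbent.
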